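\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\mathfrak d}
\DeclareMathOperator{\Var}{Var}

\title{Extinction and exponential mixing for a stochastic\\ free boundary model of cancer growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behaviour of a radially symmetric free boundary model of a treated tumour with proliferating, quiescent and dead cells, in which a single Brownian motion acts on the radius. Nutrient and drug are quasi-steady and are consumed by the live cells. The rates are affine and satisfy some sign conditions, dead cells are cleared faster than live cells die, and the initial profile has bounded variation and a live fraction bounded away from zero. An explicit number $\Lambda$ decides the outcome. If $\Lambda<0$, the tumour vanishes almost surely, although it may survive without noise. If $\Lambda=0$, there is no stationary law. If $\Lambda>0$, then for all but countably many values of the drug diffusivity the radius and the cell profiles have a unique stationary law, which is approached exponentially fast. The noise intensity is any positive number. When the boundary concentrations are controlled within a compact convex set, we prove that no control, even one that knows the future noise, destroys the tumour at a better exponential rate than the best constant control.
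\end{abstract}

\section{Introduction}

A solid tumour receives nutrient and drug through its surface, so its cells do not all live in the same conditions. Some divide, some rest and some are dead, and their proportions vary with depth. Following Pettet et al.\ \cite{Pettet}, this structure is modelled by hyperbolic equations in a ball with a free boundary. Cui and Friedman \cite{CF1} proved global existence and bounds on the radius for three cell types. For two cell types and no drug, they found a unique stationary solution \cite{CF2}. Its linear stability was proved in \cite{CCF} and its local nonlinear stability in \cite{Cui1,Cui2}. Zhao \cite{Zhao} added a diffusing drug to the model with three cell types.

Esmaili, Eslahchi and Torres \cite{EET} introduced multiplicative white noise into Zhao's model, including a noise term in the equation for the radius. With the aim of destroying the tumour, they studied optimal controls on a short time interval, both path by path and among deterministic controls. This aim raises two questions that a short interval cannot answer. When does a treatment destroy the random tumour, and what becomes of the tumour when it does not?

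For stochastic ordinary differential equations such questions are well understood. Li et al.\ \cite{Li} gave conditions for extinction and for ergodicity in a tumour-immune system, and Hening and Nguyen \cite{HN} and Bena\"im \cite{Ben} developed general theories based on growth rates at small population size. F\"oldes and Stacy \cite{FS} extended the persistence criteria to infinite dimensions. There, uniqueness of the stationary law is a separate problem, especially when the noise has few components. Hairer and Mattingly \cite{HM} solved it for the two-dimensional Navier--Stokes equations. Kuksin, Nersesyan and Shirikyan \cite{KNS} deduced mixing from approximate controllability of the linearised equation, for bounded noise. Both works use parabolic smoothing. Liu et al.\ \cite{Liu} replaced smoothing by asymptotic compactness for damped wave equations, with bounded noise acting on sufficiently many modes.

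In this paper we answer the two questions for the quasi-steady version of the model in \cite{EET}, with noise on the radius only. The cell equations are quasilinear and have no smoothing, they receive no noise directly, and the noise is unbounded and one-dimensional. To our knowledge, uniqueness of a stationary law has not been proved before for a tumour model of this type. Our proofs use no information on deterministic equilibria or their stability. Under Assumption~\ref{A} (affine rates with sign conditions, and fast clearance of dead cells), the contributions are the following.
\begin{itemize}
\item If an explicit exponent $\Lambda$ is negative, a tumour of any size vanishes almost surely. If $\Lambda=0$, there is no stationary law (Theorem~\ref{ext}).
\item If $\Lambda>0$ and the non-resonance Assumption~\ref{NR} holds, there is a unique stationary law and the process is exponentially mixing (Theorem~\ref{main}). This is the main result.
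\item For boundary controls in a compact convex set, deterministic, adapted and anticipating treatments have the same threshold for cure, leaving aside the case of equality (Theorem~\ref{control}).
\item Arbitrarily weak noise can turn a failing treatment into an almost sure cure (Example~\ref{example}).
\end{itemize}

The passage from controllability to mixing follows \cite{KNS} and \cite{HMS}. Two ingredients are specific to the tumour. First, changing the radius changes the spectral parameter in the nutrient and drug equations. Completeness of their eigenfunctions then lets one scalar noise reach every spatial mode. Second, the part of a perturbation that the noise cannot cancel is, up to an exponentially small error, only a relabelling of the cells.

\section{Preliminaries}

We collect three lemmas for later use. Throughout, $|\cdot|$ is the $\ell^1$ norm on $\mathbb R^3$, $\one=(1,1,1)$ and $\pi m=m/|m|$. The spaces $L^p$ are taken over $(0,1)$ and $\Var$ denotes total variation. The positive constants $C$ and $\gamma$ may change from line to line.

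\begin{lem}\label{rearr}
Let $U,\tilde U:[0,1]\to\mathbb R^3$ have bounded variation, and let $\xi,\tilde\xi$ be increasing bi-Lipschitz maps of $[0,1]$ onto itself. Then
\[
\|U\circ\xi^{-1}-\tilde U\circ\tilde\xi^{-1}\|_1\le\int|U-\tilde U|\,d\tilde\xi+\int|\xi-\tilde\xi|\,|dU|.
\]
\end{lem}
\begin{proof}
Insert $U\circ\tilde\xi^{-1}$. The first term comes from a change of variables. For the second, use $U(\xi^{-1}(s))=U(0+)+\int 1_{\{\xi(y)<s\}}dU(y)$ for almost every $s$, and Fubini's theorem.
\end{proof}

The next lemma is a pathwise relative of Norris' lemma \cite{Norris} and of the observability property in \cite{KNS}.

\begin{lem}\label{rough}
Let $\lambda(t)>0$ be continuous and nowhere differentiable on an open interval $I$. Let $\Gamma(t,\lambda)$ be real analytic in $\lambda\in[0,\infty)$, with every $\partial_\lambda^k\Gamma$ of class $C^1$ in $(t,\lambda)$. If $\Gamma(t,\lambda(t))=0$ on $I$, then $\Gamma=0$ on $I\times[0,\infty)$.
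\end{lem}
\begin{proof}
If $\partial_\lambda\Gamma(t_0,\lambda(t_0))\ne0$, the implicit function theorem makes $\lambda(\cdot)$ differentiable near $t_0$. So $\partial_\lambda\Gamma$ also vanishes along the path. By induction all $\partial^k_\lambda\Gamma$ do, and analyticity finishes the proof.
\end{proof}

For a cost function $\dd$, let $W_\dd(\mu,\tilde\mu)$ be the least expected cost of a coupling of $\mu$ and $\tilde\mu$. The following is a form of the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite{HMS}, with their argument.

\begin{lem}\label{harris}
Let $Q$ be a Feller kernel on a Polish space. Let $\V\ge0$ and $0\le\dd\le1$ be continuous, with $Q\V\le\V/4+C_0$. Suppose that, for some $\theta<1$,
\[
W_\dd(Q(X,\cdot),Q(\tilde X,\cdot))\le\theta\,\dd(X,\tilde X)
\]
whenever $\dd(X,\tilde X)<1$ or $\V(X)+\V(\tilde X)\le4C_0$. Then there is $\theta_1<1$ such that, for all $X,\tilde X,k$,
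\[
W_\dd(Q^k(X,\cdot),Q^k(\tilde X,\cdot))\le\theta_1^k\,(1+\V(X)+\V(\tilde X)).
\]
\end{lem}
\begin{proof}
Put $H=\V(X)+\V(\tilde X)$ and $\dd_*=(\dd\,(1+\varepsilon H))^{1/2}$, where $\varepsilon\in(0,1]$ and $\theta(1+2\varepsilon C_0)<1$. Take a $\dd$-optimal coupling, which can be chosen measurably \cite[Corollary 5.22]{Villani}, and mark values after one step by a prime. The Cauchy--Schwarz inequality gives
\[
(\E\dd_*')^2\le(\E\dd')(1+\varepsilon H/4+2\varepsilon C_0).
\]
In the two cases of the hypothesis this is at most $\theta(1+2\varepsilon C_0)\dd_*^2$. Otherwise $\dd=1$ and $H>4C_0$, and it is at most $1+\frac34\varepsilon H\le\frac{1+3\varepsilon C_0}{1+4\varepsilon C_0}\dd_*^2$. Iterate, and use $\dd\le\dd_*\le1+H$.
\end{proof}

\section{Model}

In this section we state the model, rewrite it as an ordinary differential equation in a Banach space, and prove that it is well posed.

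The tumour is a ball of radius $R(t)$ in $\mathbb R^3$. We use the variable $\xi=(r/R)^3\in[0,1]$, where $r$ is the distance to the centre. The fractions $u=(p,q,a)$ of proliferating, quiescent and dead cells are nonnegative and sum to one. The concentrations $c$ and $w$ of nutrient and drug satisfy
\begin{equation}\label{ell}
D_1\Delta c=(k_1p+k_2q)c,\quad D_2\Delta w=(k_3p+k_4q)w\quad(r<R),\qquad (c,w)=(\bar c,\bar w)\quad(r=R).
\end{equation}
Let $K_B$ be the birth rate, $K_Q$ and $K_P$ the rates of entering and leaving quiescence, and $K_R$ the constant clearance rate of dead cells. The death rates of proliferating and quiescent cells are $\delta_1=K_A(c)+G_1(w)$ and $\delta_2=K_D(c)+G_2(w)$. Put
\[
A(c,w)=\begin{pmatrix}K_B(c)-K_Q(c)-\delta_1&K_P(c)&0\\ K_Q(c)&-K_P(c)-\delta_2&0\\ \delta_1&\delta_2&-K_R\end{pmatrix}.
\]
The local growth rate is $h=\one\cdot Au=K_B(c)p-K_Ra$, with mean $\bar h=\int_0^1h\,d\xi$. The cells and the radius satisfy
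\begin{gather}
\partial_tu+v\,\partial_\xi u=A(c,w)u-hu,\qquad v=\int_0^\xi h\,d\xi'-\xi\bar h,\label{hyp}\\
dR=\tfrac13\bar hR\,dt+\sigma R\,dB,\label{rad}
\end{gather}
where $B$ is a standard Brownian motion. Equation \eqref{rad} is an It\^o equation. Since $v$ is Lipschitz in $\xi$, we understand \eqref{hyp} along characteristics.

\begin{remark}
The model differs from that of \cite{EET} in three ways. Diffusion is quasi-steady, as in \cite{CF1}. The noise runs in physical time. Finally, only the noise on the radius is kept, and this preserves the constraint $p+q+a=1$ from which the velocity is derived.
\end{remark}

\begin{assumption}\label{A}
The constants $D_i$, $k_i$, $\bar c$, $\bar w$, $\sigma$ are positive, and the following hold.

\noindent\textbf{A.} $K_B=k_Bc$, $K_P=k_Pc$ and $G_i=g_iw$, with $k_B,k_P>0$ and $g_1>g_2>0$.

\noindent\textbf{B.} $K_Q$, $K_A$, $K_D$ are affine. On $[0,\bar c]$, $K_Q$ is positive and not constant, and $K_A,K_D\ge0$. Also $K_D(0)<K_Q(0)+K_A(0)$.

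\noindent\textbf{C.} $K_R>\delta_*$, where $\delta_*$ is the maximum of $\delta_1$ and $\delta_2$ on $[0,\bar c]\times[0,\bar w]$.
\end{assumption}

Assumption~\ref{A} is in force from now on. We write $A=A_0+cA_c+wA_w$. For $z\in(0,\bar c]\times[0,\bar w]$, let $\nu(z)$ be the larger eigenvalue of the upper left $2\times2$ block of $A(z)$, and define
\begin{equation}\label{Lambda}
\Lambda(z)=\frac{\nu(z)}3-\frac{\sigma^2}2,\qquad \Lambda=\Lambda(\bar c,\bar w).
\end{equation}
The block has positive off-diagonal entries and column sums at least $-\delta_*$. Hence $\nu(z)\ge-\delta_*>-K_R$ is the simple dominant eigenvalue of $A(z)$. It has a left eigenvector $\ell=(\ell_1,\ell_2,0)$ with $\ell_1,\ell_2>0$. For $\bar A=A(\bar c,\bar w)$, let $u^*$ be the nonnegative right eigenvector with $|u^*|=1$. Put $\kappa_1=(k_1,k_2,0)/(3D_1)$ and $\kappa_2=(k_3,k_4,0)/(3D_2)$. The next assumption is used only for mixing.

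\begin{assumption}\label{NR}
The number $(\kappa_1\cdot u^*/\kappa_2\cdot u^*)^{1/2}$ is irrational.
\end{assumption}

This number is the ratio of the penetration depths of drug and nutrient in tissue of composition $u^*$. Since $u^*$ does not depend on $D_2$, only countably many values of $D_2$ are excluded.

We first consider one shell of cells in a given \emph{environment}, that is, a measurable function $(c,w)$ of time with values in $[0,\bar c]\times[0,\bar w]$. Let $\Phi=\Phi(t,s)$ be the fundamental matrix of $m'=A(c,w)m$.

\begin{lem}\label{shell}
There is a compact convex set $\Sigma$ of compositions, on which $q>0$, such that the following hold uniformly in the environment.

\noindent\textup{(a)} $\pi\Phi(\Sigma)\subset\Sigma$. If $p+q\ge\varepsilon$, then $\pi\Phi u\in\Sigma$ once $t-s$ exceeds a time depending only on $\varepsilon$.

\noindent\textup{(b)} For $u,\tilde u\in\Sigma$,
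\[
|\pi\Phi u-\pi\Phi\tilde u|\le\frac{Ce^{-\gamma(t-s)}}{1+\|\Phi\|}\,|u-\tilde u|.
\]

\noindent\textup{(c)} For $u\in\Sigma$ and a second environment $(\tilde c,\tilde w)$,
\[
|\pi\Phi u-\pi\tilde\Phi u|\le C\int_s^te^{-\gamma(t-\tau)}\big(|c-\tilde c|+|w-\tilde w|\big)\,d\tau.
\]
\end{lem}
\begin{proof}See Appendix.\end{proof}

In particular $u^*\in\Sigma$, since it is the limit of $\pi e^{t\bar A}u$ for $u\in\Sigma$.

We now change variables. We identify a state $X=(R,u)$ with the function $R^3u\in L^1$. Let $\xi(y,t)$ be the characteristic that starts at $y$, and set
\[
\beta(t)=\sigma B(t)-\tfrac12\sigma^2t,\qquad m(y,t)=e^{-3\beta}R^3\,u(\xi(y,t),t)\,\partial_y\xi,\qquad x_m(y)=\int_0^y\one\cdot m\,dy'.
\]
The original unknowns are recovered from
\begin{equation}\label{back}
R^3=e^{3\beta}x_m(1),\qquad \xi=x_m/x_m(1),\qquad u(\xi(y,t),t)=U(y,t):=\pi m(y,t).
\end{equation}
Let $\mathcal O\subset L^\infty$ be the open set of those $m$ for which $\one\cdot m$, $\kappa_1\cdot m$ and $\kappa_2\cdot m$ have positive essential infimum. For $m\in\mathcal O$ define
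\[
\G_i[m]f(y)=\int_0^1G_m(y\vee y')\,f(y')\,\kappa_i\cdot m(y')\,dy',\qquad G_m=x_m^{-1/3}-x_m(1)^{-1/3}.
\]
The radial Green function of the ball is $(r\vee r')^{-1}-R^{-1}$, and $r=e^\beta x_m^{1/3}$. Hence, with $\lambda=e^{2\beta}$, the solutions of \eqref{ell} are
\[
c[\lambda,m]=\bar c\,(I+\lambda\G_1[m])^{-1}1,\qquad w[\lambda,m]=\bar w\,(I+\lambda\G_2[m])^{-1}1.
\]
Since $\partial_t\log\partial_y\xi=h-\bar h$, the problem \eqref{ell}--\eqref{rad} is equivalent to
\begin{equation}\label{ode}
m'=F(e^{2\beta(t)},m),\qquad m(0)=X(0),\qquad F(\lambda,m):=A(c[\lambda,m],w[\lambda,m])\,m.
\end{equation}
By the maximum principle, $0<c\le\bar c$ and $0<w\le\bar w$, and both are nondecreasing in $r$. Comparison with constant coefficients shows, for $\Sigma$-valued $u$, that
\begin{equation}\label{cw}
\bar c-c\le \frac{CR^2}{D_1},\qquad \bar w-w\le\frac{CR^2}{D_2},\qquad\int c\,d\xi\le\frac{C\sqrt{D_1}}R,\qquad\int w\,d\xi\le\frac{C\sqrt{D_2}}R,
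\end{equation}
where $C$ does not depend on $D_1,D_2$.

\begin{lem}\label{spec}
The eigenvalues $\mu_{i,1}(m)>\mu_{i,2}(m)>\cdots$ of $\G_i[m]$ are positive, simple and analytic on $\mathcal O$. The maps $c$, $w$, $F$ are analytic from $[0,\infty)\times\mathcal O$ to $L^\infty$. If $\G_1[m]$ and $\G_2[m]$ have no common eigenvalue, $\varphi_1,\varphi_2\in L^2$, and
\[
\int_0^1\big(\varphi_1\,c[\lambda,m]+\varphi_2\,w[\lambda,m]\big)\,dy
\]
does not depend on $\lambda\ge0$, then $\varphi_1=\varphi_2=0$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

We call a state \emph{admissible} if $R>0$, $\Var u<\infty$ and $\inf(p+q)>0$. We use the distance
\[
d(X,\tilde X)=\min\big\{1,\ |\log R-\log\tilde R|+\|u-\tilde u\|_1\big\}.
\]
Since $|R^3-\tilde R^3|\le\|X-\tilde X\|_1$, we have
\begin{equation}\label{equiv}
R^3d\le4\|X-\tilde X\|_1,\qquad\text{and}\qquad\|X-\tilde X\|_1\le CR^3d\quad\text{if }d<1.
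\end{equation}

\begin{thm}\label{wp}
For every admissible initial state and every continuous path $\beta$, the problem has a unique global solution, and it defines a Markov process. There are $M$ and $T_0$ such that the set
\[
\X=(0,\infty)\times\{u:\ u\text{ is $\Sigma$-valued and }\Var u\le M\}
\]
has the following properties.

\noindent\textup{(a)} $X(t)\in\X$ after a time that depends only on $X(0)$. If $X(0)\in\X$, this time can be taken to be $T_0$, and $\Var u(t)\le C$ for all $t$.

\noindent\textup{(b)} Solutions starting in $\X$ with the same noise satisfy $d(X(t),\tilde X(t))\le e^{Ct}d(X(0),\tilde X(0))$.

Existence, uniqueness and \textup{(a)} also hold for measurable boundary values $z(t)\in[0,\bar c]\times[0,\bar w]$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

By Helly's theorem the second factor of $\X$ is compact in $L^1$, so $(\X,d)$ is complete and separable. We write $P_t$ for the transition kernel. By (a), in questions about large times we may assume $X(0)\in\X$.

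\section{Extinction and the control problem}

In this section we decide when the tumour can be destroyed. For $l=(l_1,l_2,0)$ with $l_1,l_2>0$, put
\[
Y_l=R\Big(\int l\cdot u\,d\xi\Big)^{1/3}=e^\beta\Big(\int l\cdot m\,dy\Big)^{1/3}.
\]
For $\Sigma$-valued $u$ this is comparable to $R$. By \eqref{ode},
\begin{equation}\label{drift}
d\log Y_l=b_l\,dt+\sigma\,dB,\qquad b_l=\frac{\int l\cdot Au\,d\xi}{3\int l\cdot u\,d\xi}-\frac{\sigma^2}2,
\end{equation}
and $b_l$ is bounded. For constant boundary values $z$, write $Y=Y_\ell$ and $Z=Y_{(1,1,0)}$. From \eqref{cw},
\begin{equation}\label{drifts}
|b_\ell-\Lambda(z)|\le C\min\{1,R^2\},\qquad b_{(1,1,0)}\le C/R-\sigma^2/2.
\end{equation}
For small $\eta\in(0,\frac12]$, It\^o's formula shows that the drift of $Z^\eta$ is at most $C-\gamma Z^\eta$. If $\Lambda(z)>0$, the drift of $Y^{-\eta}$ is at most $C-\gamma Y^{-\eta}$. Therefore
\begin{equation}\label{lyap}
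\E Z(t)^\eta\le e^{-\gamma t}Z(0)^\eta+C,\qquad \E Y(t)^{-\eta}\le e^{-\gamma t}Y(0)^{-\eta}+C\quad\text{if }\Lambda(z)>0.
\end{equation}

\begin{thm}\label{ext}\textbf{\textup{(Extinction)}}
Let Assumption~\ref{A} hold, let the boundary values be a constant $z\in(0,\bar c]\times[0,\bar w]$, and let $X(0)$ be admissible.

\noindent\textup{(a)} If $\Lambda(z)<0$, then $t^{-1}\log R(t)\to\Lambda(z)$ almost surely.

\noindent\textup{(b)} If $\Lambda(z)=0$, then $t^{-1}\int_0^t\Prob(R(s)>r)\,ds\to0$ for every $r>0$. In particular, there is no stationary law on the admissible states.
\end{thm}
\begin{proof}
(a) Choose $y_0$ such that $b_\ell\le\Lambda(z)/2$ when $Y\le y_0$. If $Y(0)\le y_0/e$, then $Y\to0$ on the event $\{\sup_t(\sigma B(t)+\Lambda(z)t/2)<1\}$, which has positive probability.

Choose $z_0$ such that the drift of $\log Z$ is at most $-\sigma^2/4$ when $Z\ge z_0$. Then $\{Z\le z_0\}$ is visited at arbitrarily late times. Since $b_\ell$ is bounded, the probability of passing from this set to $\{Y\le y_0/e\}$ in one unit of time is bounded below. So the conditional probability of $\{R\to0\}$ is bounded below along a sequence of stopping times that tends to infinity. By L\'evy's zero-one law, $R\to0$ almost surely. Then $b_\ell\to\Lambda(z)$, which gives the rate.

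(b) Fix $L,\varepsilon>0$. We have $|b_\ell|\le k(\log Y)$ with $k(s)=C\min\{1,e^{2s}\}$. Let $\chi\ge1_{[-L,L]}$ be continuous with compact support. Let $\varphi$ solve $-\frac12\sigma^2\varphi'=k\varphi+\chi$ and vanish near $+\infty$. Then $\varphi\ge0$, and $\varphi$ is bounded because $k$ is integrable at $-\infty$. Take a smooth cutoff $0\le\theta\le1$ that equals $1$ on $[-L,\infty)$, vanishes near $-\infty$, and satisfies $\frac12\sigma^2|\theta'|\varphi\le\varepsilon$. A primitive $f$ of $-\theta\varphi$ is bounded, and
\[
\tfrac12\sigma^2f''-k|f'|\ge1_{[-L,L]}-\varepsilon.
\]
It\^o's formula for $f(\log Y)$ gives $\limsup t^{-1}\int_0^t\Prob(|\log Y|\le L)\,ds\le\varepsilon$. Let $\varepsilon\to0$, and use the first bound in \eqref{lyap} for large radii.
\end{proof}

Now we control the nutrient and the drug on the boundary. Let $\mathcal A\subset(0,\bar c]\times[0,\bar w]$ be compact and convex, and put $\Lambda_*=\min_{\mathcal A}\Lambda$. A control is any measurable function $z:[0,\infty)\to\mathcal A$. It may depend on the whole Brownian path.

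\begin{thm}\label{control}\textbf{\textup{(Threshold for Cure)}}
Let Assumption~\ref{A} hold and let $X(0)$ be admissible. Almost surely, every control for which $R(t)\to0$ satisfies
\[
\liminf_{t\to\infty}t^{-1}\log R(t)\ge\Lambda_*.
\]
Hence no control destroys the tumour if $\Lambda_*>0$. If $\Lambda_*<0$, a constant control destroys it almost surely at the best possible exponential rate.
\end{thm}
\begin{proof}
The argument is related to the stabilisation of planar positive switched systems \cite{BCV}. Let $\theta=\int p\,d\xi/\int(p+q)\,d\xi$. Integrating the first two components of \eqref{ode} over $y$ and using \eqref{cw}, we get
\[
\theta'=f(\theta,z(t))+O(R^2),\qquad (3\log Z-3\beta)'=n(\theta,z(t))+O(R^2).
\]
Here $f$ and $n$ are the corresponding rates for the linear system given by the upper left block of $A(z)$. They are affine in $z$. If $f(\theta,z)=0$, then $(\theta,1-\theta)$ is a nonnegative eigenvector of the block, so $n(\theta,z)=\nu(z)\ge\nu_*:=\min_{\mathcal A}\nu$.

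For fixed $\theta$, the compact convex set $\{(f,n):z\in\mathcal A\}$ therefore misses the half-line $\{0\}\times(-\infty,\nu_*-\varepsilon]$. Strict separation gives a number $\varphi$ with $n+\varphi f>\nu_*-\varepsilon$ on $\mathcal A$; a vertical separating line can be tilted slightly, by compactness. By a partition of unity, $\varphi$ can be chosen continuous in $\theta\in[0,1]$. Then
\[
\frac d{dt}\Big(3\log Z-3\beta+\int_0^\theta\varphi\Big)\ge\nu_*-\varepsilon-C_\varepsilon R^2.
\]
This proves the inequality on the event $\{B(t)/t\to0\}$. The last claim follows from Theorem~\ref{ext}.
\end{proof}

\section{Existence and uniqueness of the stationary law}

In this section the boundary values are $(\bar c,\bar w)$, and both assumptions hold. We prove the following theorem.

\begin{thm}\label{main}\textbf{\textup{(Exponential Mixing)}}
Let Assumptions~\ref{A} and \ref{NR} hold and let $\Lambda>0$. Then the process has exactly one stationary law $\mu$ on the admissible states. There is $\gamma>0$ such that, for every admissible $X$,
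\[
W_d(P_t(X,\cdot),\mu)\le C(X)\,e^{-\gamma t},\qquad t\ge0.
\]
On $\X$ one can take $C(X)=C(R^\eta+R^{-\eta})$. For every $d$-Lipschitz function $f$ and every admissible initial state, $t^{-1}\int_0^tf(X(s))\,ds\to\int f\,d\mu$ almost surely.
\end{thm}

\begin{remark}
The tumour term in the cost of \cite{EET} is a linear combination of $\int p^2d\xi$ and $\int q^2d\xi$, which are $d$-Lipschitz. Under the hypotheses of Theorem~\ref{main}, its long-run average is therefore the same for almost every path and for every admissible initial tumour.
\end{remark}

\subsection{Linearised and adjoint equations}

Fix $T>0$, and let $\Omega_T$ be the space of continuous paths on $[0,T]$ that start at zero. For $X\in\X$ and $\beta\in\Omega_T$, let $S(X,\beta)=m(T)$ be given by \eqref{ode}. Let $\Phi_y$ be the matrix $\Phi(T,0)$ for the environment of the label $y$ in this solution, and let $\Phi^{X,\beta}$ be multiplication by $\Phi_y$ in $L^1$.

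\begin{lem}\label{lin}
Let $X_0\in\X$ and $\beta_0\in\Omega_T$, with solution $m(t)$ and $\lambda(t)=e^{2\beta_0(t)}$. Along this solution,
\[
D_mF\,e=A(c,w)e+(D_mc\,e)A_cm+(D_mw\,e)A_wm
\]
extends to a norm-continuous family of operators on $L^1$. Let $\mathcal T(t,s)$ be its propagator, and put
\[
\mathcal B\zeta=\int_0^T2\zeta(t)\lambda(t)\,\mathcal T(T,t)\,\partial_\lambda F(\lambda(t),m(t))\,dt.
\]
There is a compact operator $\mathcal K$ on $L^1$ such that, with $f=\tilde X-X$,
\begin{equation}\label{expand}
S(\tilde X,\beta+\zeta)-S(X,\beta)=\Phi^{X,\beta}f+\mathcal Kf+\mathcal B\zeta+o(\|f\|_1+\|\zeta\|_\infty)
\end{equation}
in $L^1$, as $X,\tilde X\to X_0$ in $\X$, $\beta\to\beta_0$ and $\zeta\to0$. Moreover, $S\in L^1$ and $c,w\in C([0,1]\times[0,T])$ depend continuously on $(X,\beta)$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

\begin{lem}\label{disjoint}
If $\beta_0$ is nowhere differentiable, then $\G_1[m(t)]$ and $\G_2[m(t)]$ have no common eigenvalue for a dense set of $t\in[0,T]$.
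\end{lem}
\begin{proof}
Otherwise, by Baire's theorem, some $\Theta=\mu_{1,i}-\mu_{2,j}$ vanishes at $m(t)$ for all $t$ in an open interval $I$. Differentiation gives $D\Theta(m(t))F(\lambda(t),m(t))=0$. By Lemma~\ref{rough}, we may replace $\lambda(t)$ by $0$. Since $F(0,m)=\bar Am$, the analytic function $\mathcal L\Theta(m):=D\Theta(m)\bar Am$ also vanishes at $m(t)$ for $t\in I$. By induction, so does every $\mathcal L^k\Theta$. These are the derivatives at $\tau=0$ of the analytic function $\tau\mapsto\Theta(e^{\tau\bar A}m(t))$, which therefore vanishes for all $\tau\ge0$.

The function $\Theta$ is homogeneous of degree $2/3$. As $\tau\to\infty$, $e^{-\nu\tau}e^{\tau\bar A}m(t)$ converges in $L^\infty$ to an element $m_\infty\in\mathcal O$ of constant composition $u^*$. Hence $\Theta(m_\infty)=0$. From the radial Dirichlet eigenvalues of a ball,
\[
\mu_{k,j}(m_\infty)=\frac{3(\kappa_k\cdot u^*)\,x_{m_\infty}(1)^{2/3}}{j^2\pi^2}.
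\]
Thus $\kappa_1\cdot u^*/\kappa_2\cdot u^*=i^2/j^2$, which contradicts Assumption~\ref{NR}.
\end{proof}

\begin{thm}\label{dense}\textbf{\textup{(Approximate Controllability)}}
If $\beta_0$ is nowhere differentiable, then $\mathcal B(C_c^\infty(0,T))$ is dense in $L^1$.
\end{thm}
\begin{proof}
Let $\psi_T\in L^\infty$ annihilate this set. The adjoint state $\psi(t)=\mathcal T(T,t)^*\psi_T$ is of class $C^1$ with values in $L^\infty$ and solves $\psi'=-(D_mF)^*\psi$. For a constant matrix $N$, put $\varphi_N=\psi\cdot Nm$, a function of $y$ and $t$. Let $\mathcal I$ be the linear space of those $N$ for which $\varphi_N(t)=0$ in $L^\infty$ for all $t$.

Since $\zeta$ is arbitrary,
\[
\partial_\lambda\int\big(\varphi_{A_c}(t)\,c[\lambda,m(t)]+\varphi_{A_w}(t)\,w[\lambda,m(t)]\big)\,dy=0\qquad\text{at }\lambda=\lambda(t).
\]
By Lemma~\ref{rough} this holds for all $\lambda\ge0$. By Lemmas~\ref{spec} and \ref{disjoint}, $\varphi_{A_c}$ and $\varphi_{A_w}$ vanish at a dense set of times, and so at all times. Thus $A_c,A_w\in\mathcal I$. The nonlocal terms of the adjoint equation now vanish, and it reduces to $\psi'=-A(c,w)^{\top}\psi$.

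Let $N\in\mathcal I$. Differentiating $\int\varphi_N\,dy=0$ gives
\[
\int\big(\varphi_{[N,A_0]}+\varphi_{[N,A_c]}\,c[\lambda,m]+\varphi_{[N,A_w]}\,w[\lambda,m]\big)\,dy=0\qquad\text{at }\lambda=\lambda(t).
\]
The same three lemmas show that $[N,A_w]\in\mathcal I$.

In the coordinates $(m_1,m_2,m_1+m_2+m_3)$,
\[
A_w=\begin{pmatrix}-g_1&0&0\\0&-g_2&0\\0&0&0\end{pmatrix},\qquad A_c=\begin{pmatrix}*&k_P&0\\K_Q'&*&0\\k_B&0&0\end{pmatrix}.
\]
The map $N\mapsto[N,A_w]$ annihilates diagonal matrices. It multiplies the matrix units $E_{12}$, $E_{21}$, $E_{31}$ by $g_1-g_2$, $g_2-g_1$, $-g_1$. These three numbers are distinct and nonzero, and $k_P,K_Q',k_B\ne0$. Since $\mathcal I$ contains $A_c$ and is invariant under the map, it contains the three matrix units. If $\hat\psi$ denotes $\psi$ in the dual coordinates, then $\hat\psi_1m_2=\hat\psi_2m_1=\hat\psi_3m_1=0$. Now $m_2>0$ on $\Sigma$, and $m_1(T)>0$ because $K_P(c)m_2>0$. Hence $\psi_T=0$.
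\end{proof}

\subsection{Coupling and exponential mixing}

The term $\Phi^{X,\beta}f$ in \eqref{expand} is neither compact nor small, since it grows where the cells multiply. The next theorem shows that the noise can nevertheless bring two tumours together. We write $X(T;\beta)$ for the state at time $T$.

\begin{thm}\label{squeeze}\textbf{\textup{(Squeezing)}}
There are $C_*,\gamma>0$, independent of $T$, with the following property. For $X_0\in\X$ and nowhere differentiable $\beta_0\in\Omega_T$, there are open neighbourhoods $\mathcal N\subset\X$ of $X_0$ and $\mathcal N'$ of $\beta_0$, and a constant $L$, such that for any $X,\tilde X\in\mathcal N$ some $\zeta\in C_c^\infty(0,T)$ satisfies $\|\zeta'\|_\infty\le L\|X-\tilde X\|_1$ and
\begin{equation}\label{sq}
\|X(T;\beta)-\tilde X(T;\beta+\zeta)\|_1\le C_*e^{-\gamma T+3\beta(T)}\|X-\tilde X\|_1\qquad\text{for all }\beta\in\mathcal N'.
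\end{equation}
\end{thm}
\begin{proof}
In this proof $C$ does not depend on $T$, $X_0$ or $\beta_0$, and $\gamma$ is that of Lemma~\ref{shell}. Write $X=R^3u$, $\tilde X=\tilde R^3\tilde u$, $f=\tilde X-X$, $m=S(X,\beta)$, $\tilde m=S(\tilde X,\beta+\zeta)$ and $e=\tilde m-m$. With the notation of \eqref{back},
\[
|\tilde m|(\tilde U-U)=e-(\one\cdot e)U,\qquad x_{\tilde m}(1)(\tilde\xi-\xi)=x_e-\xi\,x_e(1).
\]
Since $\zeta(T)=0$, Lemma~\ref{rearr} bounds the left side of \eqref{sq} by $e^{3\beta(T)}\|e\|_U$, where
\[
\|e\|_U:=\|e-(\one\cdot e)U\|_1+(1+\Var U)|x_e(1)|+\int|x_e|\,|dU|.
\]
This is a seminorm, and $\|e\|_U\le C\|e\|_1$ by Theorem~\ref{wp}(a).

\emph{Step 1: a finite-rank correction.} Let $\varepsilon>0$. By Lemma~\ref{lin}, we can divide $[0,1]$ into finitely many intervals $I_j$ on which $c(\cdot,t)$ and $w(\cdot,t)$ oscillate by at most $\varepsilon$, for all $t\le T$ and all $(X,\beta)$ near $(X_0,\beta_0)$. Define
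\[
\mathcal P^{X,\beta}f=-\sum_j\frac{1_{I_j}U}{|I_j|}\int_{I_j}\one\cdot\Phi_yf\,dy,\qquad e_0=\Phi^{X,\beta}f+\mathcal P^{X,\beta}f.
\]
We claim that, if $\varepsilon$ is small enough in terms of $T$,
\begin{equation}\label{e0}
\|e_0\|_U\le Ce^{-\gamma T}\|f\|_1.
\end{equation}
The correction is parallel to $U=\pi\Phi_yu$, so
\[
e_0-(\one\cdot e_0)U=|\Phi_y\tilde X|\,(\pi\Phi_y\tilde u-\pi\Phi_yu).
\]
By Lemma~\ref{shell}(b), its $L^1$ norm is at most $Ce^{-\gamma T}\tilde R^3\|\tilde u-u\|_1\le2Ce^{-\gamma T}\|f\|_1$.

Next, $x_{e_0}$ vanishes at the endpoints of every $I_j$. On $I_j$ it is bounded by $2\sup_{I_j}\|\Phi_y\|\int_{I_j}|f|$. Since $c$ and $w$ are monotone in $y$, Lemma~\ref{shell}(b,c) gives
\[
\Var_{I_j}U\le\frac{CMe^{-\gamma T}}{1+\inf_{I_j}\|\Phi_y\|}+C\varepsilon.
\]
We have $\|\Phi_y\|\le e^{CT}$, and for small $\varepsilon$ Gronwall's inequality gives $\sup_{I_j}\|\Phi_y\|\le1+\inf_{I_j}\|\Phi_y\|$. So, for small $\varepsilon$,
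\[
\sup\nolimits_{I_j}\|\Phi_y\|\cdot\Var_{I_j}U\le Ce^{-\gamma T}.
\]
Summing over $j$ proves \eqref{e0}.

\emph{Step 2: choice of the shift.} The operator $\mathcal P^{X_0,\beta_0}-\mathcal K$ is compact. By Theorem~\ref{dense}, there are finitely many $\zeta_i\in C_c^\infty(0,T)$ such that every point in its image of the unit ball lies within $e^{-\gamma T}$ of some $\mathcal B\zeta_i$. Given $f\ne0$, take $\zeta=\|f\|_1\zeta_i$, with $i$ corresponding to $f/\|f\|_1$. This choice does not depend on $\beta$. By Lemma~\ref{lin}, $\mathcal P^{X,\beta}$ is continuous in operator norm. So, on small neighbourhoods, \eqref{expand} gives $\|e-e_0\|_1\le2e^{-\gamma T}\|f\|_1$. Together with \eqref{e0}, this proves \eqref{sq}.
\end{proof}

\begin{lem}\label{couple}
Let $\X_0\subset\X$ be compact, and let $\mathcal W\subset\Omega_T$ be a compact set of nowhere differentiable paths. There are $L$ and $\varepsilon_0\in(0,1)$ with the following property. If $X\in\X_0$, $\tilde X\in\X$ and $d(X,\tilde X)\le\varepsilon_0$, then two copies $\beta,\tilde\beta$ of the noise can be coupled so that, on an event $\mathcal E$ with $\Prob(\mathcal E^c)\le L\,d(X,\tilde X)$, either \eqref{sq} holds with $\tilde\beta$ in place of $\beta+\zeta$, or $\tilde\beta=\beta\notin\mathcal W$.
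\end{lem}
\begin{proof}See Appendix.\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\V=Z^\eta+Y^{-\eta}$. This function is continuous on $\X$ and comparable to $R^\eta+R^{-\eta}$, so its sublevel sets are compact. By \eqref{lyap}, $P_t\V\le e^{-\gamma t}\V+C_0$.

\emph{Step 1: contraction of nearby states.} A prime marks values at time $T$. Fix $T\ge T_0$ so large that $P_t\V\le\V/4+C_0$ for $t\ge T$, and that \eqref{sq} and \eqref{equiv} imply
\[
R'^3d'\le e^{-1+3\beta(T)}R^3d\qquad\text{when }d<1.
\]
With the same noise in both copies, Theorem~\ref{wp}(b) gives $R'^3d'\le e^{C_1T+3\beta(T)}R^3d$. We now choose the following, in this order.
\begin{itemize}
\item $\alpha\in(0,\eta/6]$ with $e^{2\alpha C_1T}\le\frac32$. Note that $\E e^{6\alpha\beta(T)}\le1$.
\item $\vartheta>0$ with $e^{-\alpha}(1+\vartheta C_0)<1$, and then $\X_0=\{\V\le4C_0+2/\vartheta\}$.
\item A compact set $\mathcal W$ of nowhere differentiable paths with $e^{-2\alpha}+\frac32\E[e^{6\alpha\beta(T)};\beta\notin\mathcal W]\le e^{-\alpha}$. It exists by inner regularity of Wiener measure.
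\end{itemize}
Define
\[
\Psi(X,\tilde X)=\big(R^3d(X,\tilde X)\big)^\alpha\big(1+\vartheta\V(X)\big)^{1/2}.
\]
Since $6\alpha\le\eta$, we have $d\le C_2\Psi$.

If $X\notin\X_0$, use the same noise in both copies. Here $1+\vartheta P_T\V\le\frac12(1+\vartheta\V)$, so the Cauchy--Schwarz inequality gives $(\E\Psi')^2\le\frac34\Psi^2$. If $X\in\X_0$ and $d\le\varepsilon_0$, use Lemma~\ref{couple}. In the same way,
\[
\big(\E[\Psi';\mathcal E]\big)^2\le e^{-\alpha}(1+\vartheta C_0)\Psi^2.
\]
Let $\theta_0^2<1$ be the larger of the two factors, and set
\[
\dd(X,\tilde X)=\min\{1,\ \Psi(X,\tilde X)/\varepsilon_1,\ \Psi(\tilde X,X)/\varepsilon_1\}.
\]
If $\dd<1$, we may assume by symmetry that $\dd=\Psi(X,\tilde X)/\varepsilon_1$. Then $d\le C_2\varepsilon_1\dd$. For small $\varepsilon_1$ the couplings above apply, and
\[
\E\dd'\le(\theta_0+LC_2\varepsilon_1)\,\dd,\qquad \theta_0+LC_2\varepsilon_1<1.
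\]
If $\dd=1$, then $\E\dd'\le\dd$ trivially. So $P_T$ never expands $W_\dd$, and every $P_{nT}$ contracts the pairs with $\dd<1$.

\emph{Step 2: all states can reach a common one.} Let $\mathcal N_*$ be a neighbourhood of $(1,u^*)$ in $\X$ such that $\dd\le\frac12$ on $\mathcal N_*\times\mathcal N_*$. For $t=nT$, consider the event
\[
R\le\varepsilon\ \text{ on }[1,t-\varepsilon],\qquad|\log R(t)|\le\varepsilon.
\]
The constant environment $(\bar c,\bar w)$ fixes $u^*$. So, on this event, \eqref{cw} and Lemma~\ref{shell}(b,c) give $\|u(t)-u^*\|_\infty\le Ce^{-\gamma(t-1)}+C\varepsilon$. For small $\varepsilon$ and large $n$, it follows that $X(t)\in\mathcal N_*$.

The process $\sigma^{-1}\log R$ is a Brownian motion with a bounded adapted drift. By Girsanov's theorem and the Cauchy--Schwarz inequality, the event has probability at least $e^{-Ct}$ times the square of its probability without drift. This is at least some $p_0>0$ for all initial states in $\{\V\le4C_0\}$. For two such states, independent noises give $\E\dd(X(t),\tilde X(t))\le1-p_0^2/2$.

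\emph{Step 3: conclusion.} The kernel $Q=P_{nT}$ is Feller by Theorem~\ref{wp}(b), and Lemma~\ref{harris} applies to it. Since $d\le C\dd$, the laws $Q^k(X,\cdot)$ form a Cauchy sequence for $W_d$. Their limit $\mu$ does not depend on $X$, is the unique $Q$-invariant law on $\X$, and satisfies
\[
W_d(Q^k(X,\cdot),\mu)\le C\theta_1^k(1+\V(X)).
\]
For $t\ge T_0$, the law $\mu P_t$ is carried by $\X$ and is $Q$-invariant, so it equals $\mu$. Then $\mu P_t=\mu P_{T_0+t}=\mu$ for all $t\ge0$. Theorem~\ref{wp}(b) extends the estimate to all times.

A solution with admissible data enters $\X$ at a deterministic time, with $\E\V<\infty$ at that time. So the estimate holds for all admissible data, and bounded convergence gives uniqueness of $\mu$ among laws on the admissible states.

Finally, a $d$-Lipschitz function $f$ is bounded. The Markov property, the estimate just proved and the boundedness of $\E\V$ show that $t^{-1}\int_0^tf(X(s))\,ds-\int f\,d\mu$ has mean square $O(1/t)$. The Borel--Cantelli lemma gives almost sure convergence along $t=k^2$, and boundedness of $f$ gives it along all $t$.
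\end{proof}

\section{An example}

We apply the results to the rates used in the numerical experiment of \cite{EET}.

\begin{example}\label{example}\upshape
Let $\bar c=12$ and
\[
K_B=15c,\quad K_Q=15-c,\quad K_A=K_D=13-c,\quad K_P=c,\quad G_1=7w,\quad G_2=3w.
\]
Assumption~\ref{A} holds if $K_R>13+7\bar w$, and $\nu$ is the larger eigenvalue of
\[
\begin{pmatrix}176-7\bar w&12\\3&-13-3\bar w\end{pmatrix}.
\]
For $\bar w=14$ we get $\nu=(23+\sqrt{17833})/2$. The tumour vanishes if $\sigma^2>2\nu/3\approx52.2$. If $0<\sigma^2<2\nu/3$, it is exponentially mixing for all but countably many $D_2$.

For $\bar w=26$ we get $\nu<0$. So, for every $\sigma>0$ and every $D_2$, the tumour vanishes almost surely. This fails for $\sigma=0$. To see it, let $l$ be the left eigenvector of $A(12,0)$ for the eigenvalue $\nu(12,0)>0$. By \eqref{cw} and \eqref{drift}, for $\Sigma$-valued profiles,
\[
b_l\ge\tfrac13\nu(12,0)-CR^2-C\sqrt{D_2}/R,
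\]
with $C$ independent of $D_2$. Choose $y_0$ small, and then $D_2$ small, so that $b_l>0$ whenever $Y_l=y_0$. A deterministic tumour that starts in $\X$ with $Y_l>y_0$ keeps this property for ever, because the drug does not reach its interior.
\end{example}

\section{Conclusions}

Under Assumption~\ref{A}, the sign of the exponent \eqref{Lambda} decides whether a constant treatment destroys the tumour. This exponent does not involve the diffusivities or the initial state, and knowledge of the future noise does not improve the threshold. When $\Lambda>0$ and Assumption~\ref{NR} holds, one Brownian motion on the radius makes the whole cell profile forget its initial state, in law, at an exponential rate.

We have not estimated the waiting time for extinction when the noise is weak. The proofs also leave open the resonant values of $D_2$, parabolic diffusion, noise acting separately on each cell type, and slow clearance of dead cells, for which the live fraction need not stay away from zero.

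\subsection*{Appendix}

This appendix contains the remaining proofs.

\begin{proof}[Proof of Lemma \ref{shell}]
Here $(p,q,a)$ denotes the unnormalised solution $\Phi u$, and $A_{ij}$ are the entries of $A$. Put $n=p+\varepsilon q$. Then $n'=b_{11}n+b_{12}q$ and $q'=b_{21}n+b_{22}q$, with bounded coefficients and
\[
b_{12}=K_P-\varepsilon(A_{11}-A_{22})-\varepsilon^2K_Q,\qquad b_{21}=K_Q,\qquad b_{22}=A_{22}-\varepsilon K_Q.
\]
By \textbf{A} and \textbf{B}, $A_{11}-A_{22}\le Cc-(K_Q(0)+K_A(0)-K_D(0))$. So we can fix $\varepsilon$ such that $b_{12}$, $b_{21}$ and $-b_{22}$ have a positive lower bound.

(a) The ratios $\varphi=q/n\le1/\varepsilon$ and $z=a/(p+q)$ satisfy
\[
\varphi'=b_{21}+(b_{22}-b_{11})\varphi-b_{12}\varphi^2,\qquad z'\le\delta_*-(K_R-\delta_*)z,
\]
where we used $(p+q)'\ge-\delta_*(p+q)$. Choose $\varphi_0>0$ such that $\varphi'\ge\frac12\min K_Q$ for $\varphi\le\varphi_0$. The set $\Sigma$ of compositions with $\varphi\ge\varphi_0$ and $z\le2\delta_*/(K_R-\delta_*)$ has the required properties. On its cone, $n$, $q$, $p+q$ and $p+q+a$ are comparable.

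(b) With $\chi=a/n$, the pair $(\varphi,\chi)$ is a bi-Lipschitz coordinate on $\Sigma$. The right side of the equation for $\log\varphi$ has derivative $-b_{21}/\varphi-b_{12}\varphi\le-2\sqrt{b_{12}b_{21}}$ with respect to $\log\varphi$. Also
\[
\big(n(\varphi-\tilde\varphi)\big)'=(b_{22}-b_{12}\tilde\varphi)\,n(\varphi-\tilde\varphi).
\]
Together these give $(1+n)|\varphi-\tilde\varphi|\le Ce^{-\gamma(t-s)}|u-\tilde u|$. Next,
\[
\big(n(\chi-\tilde\chi)\big)'=-K_R\,n(\chi-\tilde\chi)+(\delta_2-\varepsilon\delta_1-b_{12}\tilde\chi)\,n(\varphi-\tilde\varphi).
\]
Variation of constants gives the same bound for $n|\chi-\tilde\chi|$, with a smaller $\gamma$. It also gives it for $|\chi-\tilde\chi|$, because
\[
e^{-K_R(t-\tau)}n(\tau)/n(t)\le Ce^{-(K_R-\delta_*)(t-\tau)}.
\]

It remains to show that $\|\Phi\|\le Cn(t)$. The system for $(n,q)$ is cooperative, and both components of $u$ are bounded below. So the $(n,q)$ components of the first two columns of $\Phi$ are at most $C$ times those of $\Phi u$. For these columns $z$ starts at zero and stays bounded. The third column has norm $e^{-K_R(t-s)}\le Cn(t)$.

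(c) The function $\tau\mapsto\pi\Phi(t,\tau)\tilde\Phi(\tau,s)u$ joins $\pi\Phi u$ to $\pi\tilde\Phi u$. On a time interval $[\tau,\tau+\varrho]$, the two projective flows from a common point of $\Sigma$ stay in $\Sigma$ and separate by at most $Ce^{C\varrho}\int_\tau^{\tau+\varrho}(|c-\tilde c|+|w-\tilde w|)$. Apply (b) on the remaining time interval, sum over a partition of $[s,t]$, and let its mesh tend to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{spec}]
The map $m\mapsto x_m(y)/y$ is bounded and linear in $L^\infty$, and its values are bounded below for each $m\in\mathcal O$. Since $y^{-1/3}\in L^2$, the map $m\mapsto\G_i[m]$ is analytic with values in the bounded operators from $L^2$ to $C[0,1]$.

In $L^2(\kappa_i\cdot m\,dy)$, the operator $\G_i[m]$ is self-adjoint and Hilbert--Schmidt. With $I_f(y)=\int_0^yf\,\kappa_i\cdot m\,dy'$,
\[
\langle\G_if,f\rangle=\int_0^1(-G_m')\,I_f^2\,dy>0\qquad(f\ne0).
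\]
So its eigenvalues are positive and its eigenfunctions $e_{i,j}$ form an orthonormal basis. In particular $I+\lambda\G_i$ is invertible for $\lambda\ge0$, and $c$, $w$, $F$ are analytic.

An eigenfunction $e$ with eigenvalue $\mu$ satisfies $\mu e'=G_m'I_e$, $I_e'=(\kappa_i\cdot m)e$ and $e(1)=0$. By uniqueness for this linear system on $(0,1]$, it is determined by $I_e(1)=\langle e,1\rangle$. So the eigenvalues are simple, hence analytic in $m$, and $\langle e_{i,j},1\rangle\ne0$.

Finally,
\[
c[\lambda,m]=\bar c\sum_j\frac{\langle e_{1,j},1\rangle}{1+\lambda\mu_{1,j}}\,e_{1,j},
\]
and similarly for $w$. The integral in the statement is thus meromorphic in $\lambda\in\mathbb C$. If it is constant, its residues vanish. Since the two families of poles are disjoint, $\int\varphi_ie_{i,j}\,dy=0$ for all $i$ and $j$. Hence $\varphi_1=\varphi_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
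By Lemma~\ref{spec}, \eqref{ode} has a unique local solution in $\mathcal O$. For measurable boundary values the same holds in the sense of Carath\'eodory. The matrix $A$ is bounded with nonnegative off-diagonal entries. So $m\ge0$, $|m|$ grows at most exponentially, and $m_1+m_2$ decays no faster than $e^{-\delta_*t}$. Hence $m$ has a limit in $\mathcal O$ at every finite time, and the solution is global. It depends continuously on $\beta|_{[0,t]}$. By uniqueness, $X(t+s)$ is obtained from $X(t)$ and the later increments of $\beta$, which gives the Markov property.

(a) Since $c$ and $w$ are bounded and monotone in $y$, Gronwall's inequality gives $\Var u(t)=\Var U(t)\le Ce^{Ct}(1+\Var u(0))$. By Lemma~\ref{shell}(a), $u$ is $\Sigma$-valued from a deterministic time $s$ on. By Lemma~\ref{shell}(b,c),
\[
\Var u(t)\le C_3e^{-\gamma(t-s)}\Var u(s)+C_3.
\]
Take $M=2C_3$.

(b) Regard $c$ and $\tilde c$ as functions on the unit ball, and put $k=R^2(k_1p+k_2q)$. Then
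\[
-D_1\Delta(c-\tilde c)+k(c-\tilde c)=(\tilde k-k)\tilde c,
\]
with zero boundary values. Testing with approximations of the sign of $c-\tilde c$ gives $\int k|c-\tilde c|\,d\xi\le\bar c\int|k-\tilde k|\,d\xi$. We may assume $R\ge\tilde R$, and $k\ge R^2/C$ on $\Sigma$. With $\varrho=|\log R-\log\tilde R|+\|u-\tilde u\|_1$, we obtain $\|c-\tilde c\|_1\le C\varrho$, uniformly in the radii. The same holds for $w$, and hence $\|h-\tilde h\|_1+\|v-\tilde v\|_\infty\le C\varrho$.

Restart both solutions at time $t$ with labels $y=\xi$. After a time $s$, uniformly in $y$,
\[
U=u+s(Au-hu)+o(s),\qquad\xi=y+sv+o(s),\qquad\partial_y\xi\le1+Cs.
\]
By Lemma~\ref{rearr} and the bound $\Var u\le C$, the upper right derivative of the continuous function $\|u-\tilde u\|_1$ is at most $C\varrho$. The noise cancels in $\log R-\log\tilde R$, whose derivative is also bounded by $C\varrho$. Gronwall's inequality completes the proof.
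\end{proof}

\begin{proof}[Proof of Lemma \ref{lin}]
For data near $(X_0,\beta_0)$ and a suitable $L$, we have $\lambda\le L$, and all solutions stay in the convex set
\[
\mathcal M=\{m:\ \pi m\in\Sigma,\ 1/L\le|m|\le L\}\subset\mathcal O.
\]
We give $\mathcal M$ the $L^1$ distance. Constants may depend on $L$.

On $\mathcal M$, the function $x_m$ is comparable to $y$ and depends continuously on $m$ in the uniform norm. By dominated convergence, $\G_i[m]:L^2\to C[0,1]$ is bounded and norm-continuous on $\mathcal M$. By positivity, $(I+\lambda\G_i)^{-1}$ is uniformly bounded on $L^2$. Hence $c$, $w$ and their $\lambda$-derivatives are bounded and continuous from $[0,L]\times\mathcal M$ to $C[0,1]$.

We have $D_mc\,e=-\lambda(I+\lambda\G_1)^{-1}Je$, where
\begin{gather*}
Je(y)=\int_0^1\big(G_m(y\vee y')\,\kappa_1\cdot e(y')+\dot G(y\vee y')\,\kappa_1\cdot m(y')\big)\,c(y')\,dy',\\
\dot G=-\tfrac13\big(x_m^{-4/3}x_e-x_m(1)^{-4/3}x_e(1)\big).
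\end{gather*}
For $\|e\|_1\le1$ we have $|Je(y)|\le Cy^{-1/3}$, and the variation of $Je$ on each $[\varepsilon,1]$ is uniformly bounded. By Helly's theorem and dominated convergence, $J:L^1\to L^2$ is compact. For fixed $y>0$, the functional $e\mapsto Je(y)$ on $L^1$ is norm-continuous in $(\lambda,m)$. By dominated convergence again, so is $J$. The same applies to $w$. Multiplication by $m$, from $L^2$ to $L^1$, is norm-continuous on $\mathcal M$ as well. Therefore $D_mF=A(c,w)+\mathcal C$ is bounded and norm-continuous on $[0,L]\times\mathcal M$ as an operator on $L^1$, and $\mathcal C$ is compact.

The difference $e(t)$ of the two solutions in \eqref{expand} satisfies $e'=\mathcal D(t)e+\zeta(t)g(t)$ and $e(0)=f$. Here $\mathcal D$ and $g$ are the averages of $D_mF$ and $2\lambda\partial_\lambda F$ over the segment joining the two values of $(\beta(t),m(t))$. They are bounded, so solutions are locally Lipschitz in $L^1$ with respect to their data. This gives the continuity statements. It also shows that $\mathcal D$ and $g$ converge, uniformly in $t$, to their values along the reference solution. Hence
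\[
e(T)=\mathcal T(T,0)f+\mathcal B\zeta+o(\|f\|_1+\|\zeta\|_\infty).
\]
By Duhamel's formula,
\[
\mathcal K:=\mathcal T(T,0)-\Phi^{X_0,\beta_0}=\int_0^T\Phi(T,t)\,\mathcal C(t)\,\mathcal T(t,0)\,dt,
\]
which is compact. Finally, $\Phi^{X,\beta}\to\Phi^{X_0,\beta_0}$ in operator norm, because $c$ and $w$ converge uniformly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{couple}]
By compactness of $\X_0$, it is enough to treat $X$ and $\tilde X$ in a neighbourhood of one point $X_0$. Cover $\mathcal W$ by finitely many sets $\mathcal N_1',\dots,\mathcal N_k'$ from Theorem~\ref{squeeze}, and intersect the corresponding neighbourhoods of $X_0$. Let $\zeta_i$ be the shift for $(X,\tilde X)$ that belongs to $\mathcal N_i'$. By \eqref{equiv}, $\|\zeta_i'\|_\infty=O(d)$.

Choose Lipschitz functions $\chi_i\ge0$ on $\Omega_T$, vanishing outside $\mathcal N_i'$, whose sum is at most $1$ and equals $1$ on $\mathcal W$. Put $\chi_0=1-\sum_{i\ge1}\chi_i$ and $\zeta_0=0$. Draw $\beta$, choose an index $i$ with probability $\chi_i(\beta)$, and set $\hat\beta=\beta+\zeta_i$. The pair $(\beta,\hat\beta)$ always satisfies one of the two alternatives.

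With respect to the law of $\beta$, the law of $\hat\beta$ has density $\sum_i\chi_i(\cdot-\zeta_i)\varrho_i$, where $\varrho_i$ is the Cameron--Martin density of the shift $\zeta_i$. Since $\sum_i\chi_i=1$, the total variation distance between the two laws is at most
\[
\sum_i\Big(\operatorname{Lip}(\chi_i)\|\zeta_i\|_\infty+\big(e^{T\|\zeta_i'\|_\infty^2/\sigma^2}-1\big)^{1/2}\Big)=O(d).
\]
Couple $\hat\beta$ maximally with a path $\tilde\beta$ that has the law of $\beta$, and take $\mathcal E=\{\tilde\beta=\hat\beta\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Pettet} Pettet, G.J., Please, C.P., Tindall, M.J., McElwain, D.L.S. The migration of cells in multicell tumor spheroids. Bull. Math. Biol. 2001;63:231--257.

\bibitem{CF1} Cui, S., Friedman, A. A hyperbolic free boundary problem modeling tumor growth. Interfaces Free Bound. 2003;5:159--181.

\bibitem{CF2} Cui, S., Friedman, A. A free boundary problem for a singular system of differential equations: an application to a model of tumor growth. Trans. Amer. Math. Soc. 2003;355:3537--3590.

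\bibitem{CCF} Chen, X., Cui, S., Friedman, A. A hyperbolic free boundary problem modeling tumor growth: asymptotic behavior. Trans. Amer. Math. Soc. 2005;357:4771--4804.

\bibitem{Cui1} Cui, S. Asymptotic stability of the stationary solution for a hyperbolic free boundary problem modeling tumor growth. SIAM J. Math. Anal. 2008;40:1692--1724.

\bibitem{Cui2} Cui, S. Asymptotic stability of the stationary solution for a parabolic-hyperbolic free boundary problem modeling tumor growth. SIAM J. Math. Anal. 2013;45:2870--2893.

\bibitem{Zhao} Zhao, J. A parabolic-hyperbolic free boundary problem modeling tumor growth with drug application. Electron. J. Differ. Equ. 2010;2010:1--18.

\bibitem{EET} Esmaili, S., Eslahchi, M.R., Torres, D.F.M. Optimal control for a nonlinear stochastic PDE model of cancer growth. Optimization, doi:10.1080/02331934.2023.2232141; arXiv:2307.09574.

\bibitem{Li} Li, X., Song, G., Xia, Y., Yuan, C. Dynamical behaviors of the tumor-immune system in a stochastic environment. SIAM J. Appl. Math. 2019;79:2193--2217.

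\bibitem{HN} Hening, A., Nguyen, D.H. Coexistence and extinction for stochastic Kolmogorov systems. Ann. Appl. Probab. 2018;28:1893--1942.

\bibitem{Ben} Bena\"im, M. Stochastic persistence. 2018; arXiv:1806.08450.

\bibitem{FS} F\"oldes, J., Stacy, D. Stochastic persistence in infinite dimensions. 2026; arXiv:2601.19145.

\bibitem{HM} Hairer, M., Mattingly, J.C. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. Ann. of Math. 2006;164:993--1032.

\bibitem{KNS} Kuksin, S., Nersesyan, V., Shirikyan, A. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. Geom. Funct. Anal. 2020;30:126--187.

\bibitem{Liu} Liu, Z., Wei, D., Xiang, S., Zhang, Z., Zhao, J.-C. Exponential mixing for random nonlinear wave equations: weak dissipation and localized control. 2024; arXiv:2407.15058.

\bibitem{HMS} Hairer, M., Mattingly, J.C., Scheutzow, M. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Relat. Fields 2011;149:223--259.

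\bibitem{Norris} Norris, J. Simplified Malliavin calculus. In: S\'eminaire de Probabilit\'es XX, Lecture Notes in Math. 1204. Berlin: Springer; 1986:101--130.

\bibitem{Villani} Villani, C. Optimal Transport: Old and New. Berlin: Springer; 2009.

\bibitem{BCV} Blanchini, F., Colaneri, P., Valcher, M.E. Co-positive Lyapunov functions for the stabilization of positive switched systems. IEEE Trans. Automat. Control 2012;57:3038--3050.

\end{thebibliography}
\end{document}
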